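# On near-minimax estimation with maximum-information priors under convex moment inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^d$ is to be estimated under squared error when its distribution is known only through finitely many convex moment inequalities. The constraints are assumed to be strictly feasible and to satisfy a growth condition. Since the classical maxent prior can be far from minimax, the prior that maximizes the entropy of the observation is studied instead. For white Gaussian noise, its posterior is shown to become minimax up to a factor depending only on $t$ once the Lagrange multipliers are enlarged by any factor $t>1$. The enlargement is necessary. For $d\ge2$, $1\le t\le2$, and classes whose minimax risk is at least the noise variance, the worst ratio of the risk of a posterior draw to the minimax risk has exact order $\min\{(t-1)^{-1}\ln(e/(t-1)),\sqrt{d\ln d}\}$. The minimax risk itself equals, up to universal constants, the noise variance times the capacity lost when the noise amplitude is doubled. The constant-factor guarantee, with a larger threshold for $t$, and a version of the risk formula are also derived for a class of nonconvex constraints and for observation models with two-sided quadratic Rényi divergence bounds.

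## I. Introduction

Suppose that a signal is seen through a known noisy channel, and that all one knows about its distribution is a list of upper bounds on generalized moments. A Bayes estimator requires a single prior. Ishwar and Moulin [1] were led by this problem to the maxent distribution, for which they gave existence conditions and an exponential form. The operational guarantee that they invoke, however, is for compression: the maxent distribution minimizes the worst-case code length [2]. This leaves open whether entropy maximization solves the estimation problem that motivated it. We ask whether it can give an estimator whose worst-case mean-squared error is within a constant factor of the best possible, uniformly over the dimension and the constraints.

For the classical maxent prior the answer is negative, already for one scalar constraint and however the multiplier is tuned. A natural remedy is to maximize the entropy of the observation or, for a general channel, the mutual information. We show that this fails too, by a factor that grows with the dimension. The cause is peculiar to moment constraints. They limit only an average cost, so the optimizing prior can be very expensive on a rare part of the signal space, and the true signal may lie there.

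Our main result is that a simple safety margin removes the failure. One computes the Lagrange multipliers of the information-maximization problem, multiplies them by a factor $t$, and maximizes again. For Gaussian noise and convex constraints, every fixed $t>1$ gives a posterior that is minimax up to a constant. We determine the exact rate at which this constant blows up as $t\downarrow1$, and we express the minimax risk of the moment class through two channel capacities.

Exactly minimax rules come from least favorable priors, which depend on the loss function [3]. Priors that maximize mutual information do not depend on it. They underlie reference analysis [4], and their fixed-dimensional asymptotics are studied in [5]. Abbott and Machta [6] give numerical evidence that they behave well in high dimension. No and Weissman [7] show that capacity-achieving and least favorable priors coincide for causal estimation in continuous time, and that they can differ in the setting considered here; see also [8].

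Minimax risks under moment constraints are known for quadratic and separable $\ell^p$ constraints [9], [10]. For a signal confined to a set, minimax rates are governed by metric entropy [11]–[13], and Neykov [14] determined them for arbitrary convex sets in Gaussian noise. These results do not give the risk of a moment class. For example, in unit noise and for small $u$, the risk is about $u^2$ under $|X|\le u$ but about $u\sqrt{2\ln(1/u)}$ under $\mathbb E|X|\le u$. General posterior contraction theorems such as [15] assume lower bounds on prior mass, whereas we use only the optimality conditions of the prior.

Several ingredients are borrowed. Information inequalities for posteriors, and the use of a factor larger than one on a code length, appear in [16], [17]. Our comparison of channels is in the spirit of Haussler and Opper [18]. Our key estimate uses Cover's superposition coding [19].

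Section II states the problem and Section III the results. All proofs are in the appendices.

## II. Background and problem statement

**Notation:** The Euclidean norm is $|\cdot|$. A prior is a Borel probability measure on a closed set $S\subseteq\mathbb R^d$; it need not have a density. Differential entropy and relative entropy are denoted by $h$ and $D$. We also use the Rényi divergences
$$D_{1/2}(Q_1\|Q_2):=-2\ln\int\sqrt{q_1q_2},\qquad D_2(Q_1\|Q_2):=\ln\int q_1^2/q_2 .$$
The letter $Z$ denotes an independent standard Gaussian vector. Positive constants $k$ and $K$ may change from line to line.

Given the signal $X=x$, the observation $Y$ takes values in a standard Borel space and has law $W_x$, with a jointly measurable density $w_x(y)$. For a prior $\rho$, let $\rho W$ be the law of $Y$, and let
$$I(\rho):=I(X;Y),\qquad i_\rho(s):=I(X;\sqrt s\,X+Z).$$
The prior information is that the law of $X$ belongs to
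$$\Omega:=\{\pi:\ \mathbb E_\pi[\phi_\gamma]\le u_\gamma\text{ for all }\gamma\in\Gamma\},$$
where $\Gamma$ is finite. We make three assumptions.

**(A1) Regular observations.** There are $0<b\le B$ such that for all $x,v\in S$,
$$D_{1/2}(W_x\|W_v)\ge b|x-v|^2,\qquad D_2(W_x\|W_v)\le B|x-v|^2 .$$
We write $\kappa:=B/b$.

**(A2) Growth and strict feasibility.** Each $\phi_\gamma:S\to\mathbb R$ is lower semicontinuous and bounded below, and $\sum_\gamma\phi_\gamma(x)\ge k|x|^a-K$ for some $a,k,K>0$. Some prior satisfies all the constraints strictly.

**(A3) $(p,c)$-convexity.** There are $p>0$ and $0<c\le1$ with the following property. For $\theta\in[0,1]$ put
$$\alpha:=c(1-\theta)^{1/p},\qquad\beta:=c\,\theta^{1/p}.\tag{2.1}$$
Then for all $x,v\in S$ and $\gamma\in\Gamma$, the point $\alpha x+\beta v$ lies in $S$ and
$$\phi_\gamma(\alpha x+\beta v)\le(1-\theta)\phi_\gamma(x)+\theta\phi_\gamma(v).$$

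The *Gaussian model* $Y=X+\sigma Z$ satisfies (A1) with $b=1/(4\sigma^2)$ and $B=1/\sigma^2$. Independent Poisson counts with means $x_j\in[m,M]$, $m>0$, satisfy it with $\kappa=4M/m$.

The case $p=c=1$ of (A3) says that $S$ and all $\phi_\gamma$ are convex. We then speak of *convex constraints*. On $S=\mathbb R^d$, energies $\sum_j|\langle e_j,x\rangle|^{p'}$ with arbitrary vectors $e_j$ and $p'\ge p$ satisfy (A3), with $c=1$ if $p\le1$ and $c=1/2$ otherwise. This covers the wavelet subband energies mentioned in [1], including overcomplete systems and exponents below one.

Set $(s_-,s_+):=(\sigma^{-2},\sigma^{-2})$ in the Gaussian model and $(s_-,s_+):=(b,8B)$ otherwise, and let
$$t_0:=\frac{s_+}{c^2s_-}.$$
Thus $t_0=1$ for the Gaussian model with convex constraints.

**Definition 2.1 (Risks).** The minimax risk is
$$R:=\inf_{\hat x}\sup_{\pi\in\Omega}\mathbb E_\pi|\hat x(Y)-X|^2 .$$
For a prior $\rho$, let $V$ be drawn from the posterior that $\rho$ assigns to the observed $Y$. Define
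$$R_{\rm draw}(\rho):=\sup_{\pi\in\Omega}\mathbb E_\pi|V-X|^2,$$
and define $R_{\rm mean}(\rho)$ likewise with the posterior mean in place of $V$. By Jensen's inequality, $R\le R_{\rm mean}(\rho)\le R_{\rm draw}(\rho)$.

**Definition 2.2 (Maxinfo priors).** Let $C:=\sup_{\pi\in\Omega}I(\pi)$. A *maxinfo prior* is a $\pi^*\in\Omega$ attaining $C$. A *multiplier vector* is a family $\lambda_\gamma\ge0$ for which $g:=\sum_\gamma\lambda_\gamma(\phi_\gamma-u_\gamma)$ satisfies
$$I(\rho)\le C+\mathbb E_\rho[g]\quad\text{for every prior }\rho.\tag{2.2}$$
Given a multiplier vector and $t\ge1$, a *$t$-maxinfo prior* $\pi_t$ is a maximizer of $I(\rho)-t\,\mathbb E_\rho[g]$ among priors with $\mathbb E_\rho[g]<\infty$.

For additive Gaussian noise, maximizing $I$ is the same as maximizing $h(Y)$. Since $\mathbb E_\pi[g]\le0$ on $\Omega$, (2.2) gives $\mathbb E_{\pi^*}[g]=0$. Hence every maxinfo prior is a $1$-maxinfo prior.

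## III. Minimax properties of maxinfo priors

We begin with the reason for leaving the classical principle. The following example, proved in Appendix E.1, is related to the suboptimality of Laplace priors found in [20].

**Proposition 3.1 (Failure of the classical maxent prior).** Consider the Gaussian model with $d=\sigma=1$ and the constraint $\mathbb E|X|\le u$, where $0<u\le4^{-5}$. Let $\rho_\lambda$ have density $\frac\lambda2e^{-\lambda|x|}$. Then $R_{\rm mean}(\rho_\lambda)\ge u^{4/5}/16$ for every $\lambda>0$, and the maxent prior $\rho_{1/u}$ has $R_{\rm mean}\ge1/4$.

In this example $R\sim u\sqrt{2\ln(1/u)}$ as $u\to0$ [10], so no choice of multiplier comes within a constant factor.

The next theorem, proved in Appendix B, shows that our priors are well defined. Condition (3.1) is the familiar optimality condition for capacity; compare [21].

**Theorem 3.2 (Existence and characterization).** Assume (A1)–(A3). Then $C$ is finite, and a maxinfo prior and a multiplier vector exist. For every multiplier vector and every $t\ge1$, a $t$-maxinfo prior exists. Each such prior satisfies, with $C_t:=I(\pi_t)-t\,\mathbb E_{\pi_t}[g]$,
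$$D(W_x\|\pi_tW)\le C_t+t\,g(x)\quad\text{for all }x\in S,\tag{3.1}$$
with equality $\pi_t$-almost everywhere.

Our main result is proved in Appendix D.2.

**Theorem 3.3 (Minimax property).** Assume (A1)–(A3). Suppose that either

- (i) $t>t_0$, or
- (ii) $p>2$ and $t\ge1$.

Then every $t$-maxinfo prior satisfies
$$R\le R_{\rm mean}(\pi_t)\le R_{\rm draw}(\pi_t)\le K R,$$
where $K$ depends only on $\kappa$, $p$, $c$ and $t$.

*Remark 3.1.* The constant does not depend on the dimension, the number of constraints, the bounds $u_\gamma$ or the constants in (A2). In the Gaussian model it does not depend on $\sigma$. In particular, the multipliers of the information problem supply adequate relative weights for estimation, however many constraints there are.

The next theorem shows that the margin is needed and gives its exact price. The upper bounds are proved in Appendix D.3 and the lower bounds in Appendix E.2.

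**Theorem 3.4 (Sharp behavior at the threshold).** Consider the Gaussian model with convex constraints satisfying (A2). For $d\ge2$ and $1\le t\le2$, let $\Xi(d,t)$ be the supremum of $R_{\rm draw}(\pi_t)/R$ over all such problems in $\mathbb R^d$ with $R\ge\sigma^2$, all multiplier vectors and all $t$-maxinfo priors. Then, up to universal constant factors,
$$\Xi(d,t)\asymp\min\Big\{\frac1{t-1}\ln\frac e{t-1},\ \sqrt{d\ln d}\Big\},\tag{3.2}$$
where the first term is $+\infty$ at $t=1$.

Moreover, for every sufficiently large $d$ there is such a problem, with a single moment constraint, in which every maxinfo prior satisfies
$$R_{\rm mean}(\pi^*)\ge k\,(\ln d)\,R$$
with a universal $k$.

*Remark 3.2.* The example in the last assertion also satisfies (A3) with $(p,c)=(2,1/3)$. Thus part (ii) of Theorem 3.3 fails at $p=2$: constraints of order above two need no margin, while constraints of order two may need one.

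The minimax risk can itself be read off from information maximization. The proof is in Appendix D.4.

**Theorem 3.5 (The minimax risk of a moment class).** Assume (A1)–(A3), and let $\mathsf C(s):=\max_{\pi\in\Omega}i_\pi(s)$. Up to factors depending only on $\kappa$, $p$ and $c$,
$$R\asymp\frac1{s_-}\big[\mathsf C(s_-)-\mathsf C(c^2s_-/4)\big].$$
In particular, for the Gaussian model with convex constraints, up to universal factors,
$$R\asymp\sigma^2\Big[\max_\Omega I(X;X+\sigma Z)-\max_\Omega I(X;X+2\sigma Z)\Big].$$

*Remark 3.3.* The growth rate of capacity with $\ln(1/\sigma)$ was proposed in [6] as an effective dimension. For convex moment classes, Theorem 3.5 shows that this rate, averaged over one octave, has the order of $R/\sigma^2$.

*Remark 3.4.* We do not claim that $\pi_t$ can be computed efficiently. The threshold $t_0$ is shown to be sharp only for the Gaussian model with convex constraints. For the posterior mean at $t=1$, we locate the worst ratio only between the orders $\ln d$ and $\sqrt{d\ln d}$.

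## Appendix A. Preliminaries

**Fact A.1** (see [22]). For probability measures $P,Q_1,Q_2$,
$$D_{1/2}(Q_1\|Q_2)\le D(P\|Q_1)+D(P\|Q_2),\tag{A.1}$$
$$D(P\|Q_2)\le2D(P\|Q_1)+D_2(Q_1\|Q_2).\tag{A.2}$$
Both follow from the variational inequality $\mathbb E_P[f]\le D(P\|Q)+\ln\mathbb E_Q[e^f]$. Taking $P=Q_1$ in (A.2) gives $D\le D_2$.

**Fact A.2** ([2]). For every prior $\rho$ and every law $Q$,
$$\mathbb E_\rho D(W_X\|Q)=I(\rho)+D(\rho W\|Q).\tag{A.3}$$
In particular, $i_\rho(s)\le\frac s2\mathbb E_\rho|X-x|^2$ for every $x$.

**Fact A.3** (compare [23]). The function $i_\rho$ is nondecreasing and $i_\rho(0)=0$. If it is finite, it is concave.

No second moment is needed for this. If $Y_s$ and $Y'_\delta$ are conditionally independent Gaussian observations at levels $s$ and $\delta$, then
$$i_\rho(s+\delta)-i_\rho(s)=i_\rho(\delta)-I(Y'_\delta;Y_s),$$
which is nonincreasing in $s$.

**Proposition A.4.** Under (A1), for any $a,M>0$, the functional $I$ is finite and weakly upper semicontinuous on the weakly compact set $\{\rho:\mathbb E_\rho|X|^a\le M\}$.

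*Proof.* Choose a point $x_j\in S$ in each unit lattice cube that meets $S$. Let $Q_0:=\sum_jm_jW_{x_j}$, with probabilities $m_j\propto(1+|x_j|)^{-d-1}$. Let $\rho_n\to\rho$ in the given set, and put $Q:=(1-\delta)\rho W+\delta Q_0$ for $0<\delta<1$.

Since $Q\ge\delta m_jW_{x_j}$, (A1) gives
$$D(W_x\|Q)\le K+(d+1)\ln(1+|x|),$$
with $K$ independent of $x$. This proves finiteness. For the same reason $dW_x/dQ$ is bounded in $L^2(Q)$, locally uniformly in $x$. It is continuous in $x$ as an element of $L^1(Q)$, by Pinsker's inequality. Hence $x\mapsto D(W_x\|Q)$ is continuous. This function is uniformly integrable under the $\rho_n$, so (A.3) yields
$$\limsup_n I(\rho_n)\le\mathbb E_\rho D(W_X\|Q)\le I(\rho)-\ln(1-\delta).$$
Let $\delta\downarrow0$. ∎

**Proposition A.5 (Comparison with the Gaussian channel).** Assume (A1) and let $V\sim\rho$.

(a) For every $S$-valued $U$ jointly distributed with $V$,
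$$I(\rho)\le I(V;U)+\mathbb E D(W_V\|W_U).$$

(b) There is an $S$-valued $U$ with
$$I(V;U)+\tfrac b2\mathbb E|U-V|^2\le I(\rho).$$

(c) $i_\rho(s_-)\le I(\rho)\le i_\rho(s_+)$.

*Proof.* (a) Generate $Y\sim W_V$ conditionally independently of $U$. Then $I(V;Y)\le I(V;U)+I(V;Y|U)$. Bound the last term by (A.3), applied conditionally on $U$ with $Q=W_U$.

(b) Generate $Y\sim W_V$ and let $U$ be a second, conditionally independent draw from the posterior. Then $I(\rho)=I(V;U)+I(V;Y|U)$. By the symmetry between $U$ and $V$,
$$I(V;Y|U)=\mathbb E D(P_{Y|U,V}\|W_U)=\mathbb E D(P_{Y|U,V}\|W_V).$$
Average the two expressions, and use (A.1) and (A1).

(c) In the Gaussian model there is nothing to prove. Otherwise, apply (b) to $W$ and (a) to the Gaussian channel at level $b$. This gives the first inequality. For the second, apply (b) to the Gaussian channel at level $8B$, whose lower constant in (A1) is $2B$, and apply (a) to $W$. ∎

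## Appendix B. Proof of Theorem 3.2

By (A2), the set $\Omega$ is nonempty and weakly closed, and its $a$th moments are bounded. Proposition A.4 shows that $C$ is finite and is attained at some $\pi^*$.

Let $\mathcal P$ be the convex set of priors under which all $\phi_\gamma$ are integrable. The functional $I$ is finite and concave on $\mathcal P$, and the constraints are strictly feasible. The Lagrange multiplier theorem [24, p. 217] therefore gives $\lambda_\gamma\ge0$ such that $\pi^*$ maximizes $I(\rho)-\mathbb E_\rho[g]$ over $\mathcal P$, with value $C$.

Now let $\pi$ maximize $I(\rho)-t\,\mathbb E_\rho[g]$, with finite value $C_t$, over any convex set of priors that contains the point masses. Put $\rho_\delta:=(1-\delta)\pi+\delta\,\delta_x$, where $\delta_x$ is the point mass at $x$. By (A.3),
$$I(\rho_\delta)\ge(1-\delta)I(\pi)+\delta D(W_x\|\rho_\delta W).$$
Optimality gives $D(W_x\|\rho_\delta W)\le C_t+tg(x)$. Letting $\delta\downarrow0$ and using the lower semicontinuity of $D$ gives (3.1). The two sides of (3.1) have the same $\pi$-integral, so they agree $\pi$-almost everywhere.

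Applied to $\pi^*$ and combined with (A.3), this proves (2.2) for all priors. Thus $\lambda$ is a multiplier vector.

It remains to show that $\pi_t$ exists for $t>1$ and any multiplier vector. First, $g(x)\to\infty$ as $|x|\to\infty$ in $S$. Otherwise $g\le M$ on an unbounded set. Uniform priors on $n$ widely separated points of that set have $I$ arbitrarily close to $\ln n$, by Proposition A.5(c). For large $n$ this contradicts (2.2).

Fix $x_0\in S$, and choose $\ell>0$ such that $g(v)\ge g(x_0)+1$ whenever $|v|\ge\ell$. For large $|x|$, choose $\theta$ in (2.1) with $\beta|x|=\ell+|x_0|$. The function $g$ inherits (A3). Applying it at $\alpha x_0+\beta x$ gives
$$g(x)-g(x_0)\ge\frac1\theta=\Big(\frac{c|x|}{\ell+|x_0|}\Big)^p .$$
By (2.2), $I(\rho)-t\,\mathbb E_\rho[g]\le C-(t-1)\mathbb E_\rho[g]$. Along a maximizing sequence $\mathbb E_\rho[g]$ is therefore bounded, and so is $\mathbb E_\rho|X|^p$. Proposition A.4 and the lower semicontinuity of $g$ now give a maximizer. ∎

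## Appendix C. Information bounds for a moment class

We assume (A1)–(A3) throughout Appendices C and D. The values of $I(\cdot)$ and $i$ that occur are finite by Proposition A.4.

### 1) Increments of information are bounded by the risk

**Proposition C.1.** For $\pi\in\Omega$ and $0<s_0\le s_+$,
$$i_\pi(s_+)-i_\pi(s_0)\le\frac{2s_+R}{c^2}\ln\frac{es_+}{s_0}.$$

*Proof.* Let $0<s\le s_+$, and choose $\theta$ in (2.1) with $\beta^2=c^2s/s_+$. Let $X$ and $V$ be independent with law $\pi$. By (A3), the law of $T:=\alpha X+\beta V$ belongs to $\Omega$.

Let $Y\sim W_T$, let $\hat x$ be any estimator, and put $U:=(\hat x(Y)-\alpha X)/\beta$. Proposition A.5(c), applied conditionally on $X$, gives
$$I(V;U)\le I(V;Y|X)\le i_\pi(\beta^2s_+)\le i_\pi(s).$$
Proposition A.5(a), for the Gaussian channel on $\mathbb R^d$ at level $4s$, then gives
$$i_\pi(4s)\le i_\pi(s)+2s\,\mathbb E|V-U|^2=i_\pi(s)+\frac{2s_+}{c^2}\,\mathbb E|T-\hat x(Y)|^2 .$$
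Hence $i_\pi(4s)-i_\pi(s)\le2s_+R/c^2$. Sum this over $s=4^{-j}s_+$ for $1\le j\le\lceil\log_4(s_+/s_0)\rceil$. ∎

### 2) Superposition

**Proposition C.2.** Let $X\sim\pi$ and $V\sim\rho$ be independent, each with a finite moment of some positive order. Let $\nu$ be the law of $T=\alpha X+\beta V$. For $s>0$ and $0<\epsilon\le1$,
$$i_\rho(\beta^2s)-i_\rho(\beta^2\epsilon s)\le i_\nu(s)-i_\pi(\alpha^2\epsilon s).$$

*Proof.* Put $Y_s:=\sqrt s\,T+Z$. By the chain rule, $I(X;Y_s)=i_\nu(s)-i_\rho(\beta^2s)$. The left side is nondecreasing in $s$, so
$$i_\nu(s)-i_\rho(\beta^2s)\ge i_\nu(\epsilon s)-i_\rho(\beta^2\epsilon s).$$
Finally, $i_\nu(\epsilon s)\ge I(X;Y_{\epsilon s}|V)=i_\pi(\alpha^2\epsilon s)$. ∎

### 3) A local form of the multiplier inequality

Inequality (2.2) involves the whole capacity $C$, which can be much larger than $bR$. For a prior concentrated near a point, $C$ can be replaced by an increment. Fix a maxinfo prior $\pi^*$, $\theta\in(0,1)$ and $\epsilon\in(0,1]$, and put
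$$A:=t_0\,\theta^{1-2/p},\qquad G:=\frac{C-i_{\pi^*}(\alpha^2\epsilon s_-)}\theta,\qquad\bar g:=g+G .$$
Since $C\le i_{\pi^*}(s_+)$, Proposition C.1 gives
$$G\le\frac{2s_+R}{c^2\theta}\ln\frac{es_+}{\alpha^2\epsilon s_-}.\tag{C.1}$$

**Proposition C.3.** We have $\bar g\ge0$ on $S$. For every prior $\rho$ of bounded support and every $x\in\mathbb R^d$,
$$I(\rho)\le A\,\mathbb E_\rho[\bar g]+\tfrac12\epsilon s_+\,\mathbb E_\rho|V-x|^2,\qquad V\sim\rho.\tag{C.2}$$

*Proof.* Apply Proposition C.2 with $\pi=\pi^*$ and $s=s_-$. By (2.2), (A3) and $\mathbb E_{\pi^*}[g]=0$,
$$i_\nu(s_-)\le I(\nu)\le C+\theta\,\mathbb E_\rho[g].$$
Together with Fact A.2, this gives
$$i_\rho(\beta^2s_-)\le\theta\,\mathbb E_\rho[\bar g]+\tfrac12\beta^2\epsilon s_-\,\mathbb E_\rho|V-x|^2 .$$
By concavity,
$$I(\rho)\le i_\rho(s_+)\le\frac{s_+}{\beta^2s_-}\,i_\rho(\beta^2s_-).$$
This proves (C.2), because $\theta s_+/(\beta^2s_-)=A$. Taking $\rho$ to be the point mass at $x\in S$ gives $\bar g(x)\ge0$. ∎

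## Appendix D. Proof of the upper bounds

### 1) Inequalities for the posterior

Fix $x\in S$ and a $t$-maxinfo prior $\pi_t$. Let $Y\sim W_x$, and draw $V$ from the $\pi_t$-posterior. To keep all quantities finite, condition the law of $(V,Y)$ on the event $\{|V|\le M,\ g(V)\le M\}$. Call the conditioned law $P$, and write $e^{-\eta}$ for the probability of the event, so that $\eta\to0$ as $M\to\infty$.

Let $\rho$ be the law of $V$ under $P$, and put
$$r^2:=\mathbb E_\rho|V-x|^2,\qquad J:=\mathbb E_\rho D(P_{Y|V}\|W_V).$$
Terms $o(1)$ refer to $M\to\infty$ with everything else fixed.

**Proposition D.1.** We have
$$J+t\,\mathbb E_\rho[\bar g]\le I(\rho)+t\,\bar g(x)+o(1),\tag{D.1}$$
$$b\,r^2\le4J+8\kappa I(\rho)+o(1).\tag{D.2}$$
In the Gaussian model with $\sigma=1$, for each $0<\xi\le1$,
$$r^2\le4J/\xi+\xi d+o(1).\tag{D.3}$$

*Proof.* Let $q$ be the density of $Q:=\pi_tW$. Before conditioning, $(V,Y)$ has density $w_x(y)/q(y)$ with respect to $\pi_t(dv)W_v(dy)$. The logarithm of this density is integrable, with mean $D(W_x\|Q)$. The chain rule, dominated convergence and (3.1) give
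$$D(\rho\|\pi_t)+J=\eta+\mathbb E_P\ln\frac{w_x(Y)}{q(Y)}\le C_t+tg(x)+o(1).$$
Since $\rho\ll\pi_t$, equality holds in (3.1) $\rho$-almost everywhere. By (A.3) and data processing,
$$C_t+t\,\mathbb E_\rho[g]=I(\rho)+D(\rho W\|Q)\le I(\rho)+D(\rho\|\pi_t).$$
Adding the two inequalities cancels $C_t$ and $D(\rho\|\pi_t)$. Adding $tG$ to both sides gives (D.1).

For (D.2), generate $U$ from $V$ by the kernel that Proposition A.5(b) provides for $\rho$, conditionally independently of $Y$. Then
$$\mathbb E D(P_{Y|U}\|W_x)=I(U;Y)+D(P_Y\|W_x)\le I(U;V)+\eta .$$
By the convexity of $D$ and (A.2),
$$\mathbb E D(P_{Y|U}\|W_U)\le\mathbb E D(P_{Y|V}\|W_U)\le2J+B\,\mathbb E|U-V|^2 .$$
By (A.1) and (A1), the two left sides add up to at least $b\,\mathbb E|U-x|^2$. Since $|V-x|^2\le2|U-x|^2+2|U-V|^2$,
$$b\,r^2\le2\eta+4J+2I(U;V)+4B\,\mathbb E|U-V|^2\le2\eta+4J+8\kappa I(\rho).$$

For (D.3), note that under $W_v$,
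$$\ln\mathbb E\,e^{-\xi|Y-x|^2/2}=-\frac d2\ln(1+\xi)-\frac{\xi|v-x|^2}{2(1+\xi)} .$$
Apply the variational inequality conditionally on $V$, and use $\mathbb E_P|Y-x|^2=d+o(1)$. This gives
$$\frac{\xi r^2}{2(1+\xi)}\le J+\frac d2\big(\xi-\ln(1+\xi)\big)+o(1)\le J+\frac{d\xi^2}4+o(1),$$
which implies (D.3). ∎

Inequality (D.3) rests on the energy test behind the square-root law of covert communication [25].

### 2) Proof of Theorem 3.3

Choose $\theta\in(0,1)$ with $A<t$. In case (i) take $\theta$ close to one, and in case (ii) take it close to zero. Put
$$N:=\frac{12\kappa t}{t-A},\qquad\epsilon:=\frac b{Ns_+}\le1,\qquad z:=\tfrac12\epsilon s_+r^2+t\,\bar g(x).$$
Substituting (C.2) into (D.1) gives
$$J+(t-A)\,\mathbb E_\rho[\bar g]\le z+o(1).$$
Both terms on the left are nonnegative. Hence $J\le z+o(1)$ and, by (C.2) again,
$$I(\rho)\le\frac t{t-A}\,z+o(1).$$
Now (D.2) yields
$$b\,r^2\le Nz+o(1)=\tfrac12b\,r^2+Nt\,\bar g(x)+o(1).$$
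Since $r$ is finite, we may absorb the first term on the right. Letting $M\to\infty$ gives, for the unconditioned posterior draw,
$$b\,\mathbb E\big[|V-x|^2\,\big|\,X=x\big]\le2Nt\,(g(x)+G)\quad\text{for all }x\in S .$$
Since $\mathbb E_\pi[g]\le0$ for $\pi\in\Omega$,
$$b\,R_{\rm draw}(\pi_t)\le2NtG.\tag{D.4}$$
The theorem follows from (C.1), because $s_+/b$ and $s_+/s_-$ are at most $8\kappa$. ∎

### 3) Proof of the upper bounds in Theorem 3.4

By scaling we may take $\sigma=1$. Here $\kappa=4$, $A=1/\theta$ and $\alpha=1-\theta$.

For $1<t\le2$, take $A=(1+t)/2$ in the preceding proof. Then
$$N\le\frac{192}{t-1},\qquad\theta\ge\frac23,\qquad\alpha\ge\frac{t-1}3,\qquad\epsilon=\frac1{4N}.$$
So (D.4) and (C.1) give the first bound in (3.2). This bound does not need $R\ge1$.

For the second bound, let $1\le t\le2$ and $0<\xi\le1$, and take $A-1=\epsilon=\xi/8$. By (C.2) and $I(\rho)\le r^2/2$,
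$$I(\rho)-\mathbb E_\rho[\bar g]\le(A-1)I(\rho)+\tfrac12\epsilon r^2\le\xi r^2/8 .$$
As $\bar g\ge0$, (D.1) gives $J\le\xi r^2/8+2\bar g(x)+o(1)$. Then (D.3) gives
$$r^2\le16\,\bar g(x)/\xi+2\xi d+o(1).$$
Let $M\to\infty$, integrate over $\pi\in\Omega$ and use (C.1):
$$R_{\rm draw}(\pi_t)\le K\xi^{-1}\ln(e/\xi)\,R+2\xi d .$$
Take $\xi=\sqrt{(\ln d)/d}$ and use $R\ge1$. ∎

### 4) Proof of Theorem 3.5

The maxima defining $\mathsf C$ exist by Proposition A.4. Let $\Delta:=\mathsf C(s_-)-\mathsf C(c^2s_-/4)$. Proposition C.1, applied to a prior attaining $\mathsf C(s_-)$, gives $\Delta\le Ks_-R$.

Conversely, (D.4) with $t=2t_0$ gives
$$s_-R\le K\,[i_{\pi^*}(s_+)-i_{\pi^*}(s_0)],$$
where $0<s_0\le s_-$, and $s_0/s_-$ is bounded below in terms of $\kappa$, $p$ and $c$.

Choose a new $\theta>0$ in (2.1), depending only on these parameters, so small that $\alpha\ge3c/4$ and $\beta^2s_-\le s_0$. Apply Proposition C.2 with $s=s_-$, $\epsilon=4/9$, $\rho=\pi^*$, and $\pi$ attaining $\mathsf C(c^2s_-/4)$. Since $\nu\in\Omega$ and $\alpha^2\epsilon\ge c^2/4$,
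$$i_{\pi^*}(\beta^2s_-)-i_{\pi^*}(\tfrac49\beta^2s_-)\le\Delta .$$
By concavity, the slope of $i_{\pi^*}$ on $[s_0,s_+]$ is at most $9\Delta/(5\beta^2s_-)$. Hence $s_-R\le K\Delta$. ∎

## Appendix E. Proof of the lower bounds

### 1) Proof of Proposition 3.1

Let $m(y)$ and $v(y)=m'(y)$ be the posterior mean and variance under $\rho_\lambda$. Integration by parts under the posterior gives
$$1=\mathbb E\big[(X-m)(X-y+\lambda\,{\rm sgn}X)\,\big|\,Y=y\big]\le v+\lambda\sqrt v .$$
Thus $v\ge(1+\lambda)^{-2}$. Since $m(0)=0$, the risk at $x=0$ is at least $(1+\lambda)^{-4}$. This is at least $u^{4/5}/16$ when $\lambda\le u^{-1/5}$.

Now let $\lambda>u^{-1/5}\ge4$. The posterior mean is at most the mean of $N(y-\lambda,1)$ conditioned to be positive, so $m(y)\le(y-\lambda)_++1$. At $x=\lambda$ we get $\mathbb E\,m(Y)\le2\le\lambda/2$, so the risk there is at least $\lambda^2/4$.

The prior with mass $u/\lambda$ at $\lambda$ and the rest at zero belongs to $\Omega$. Hence $R_{\rm mean}(\rho_\lambda)\ge u\lambda/4$, which proves the remaining claims. ∎

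### 2) Proof of the lower bounds in Theorem 3.4

Take $\sigma=1$. Fix a large $n$ and put $\tau=\tau_n:=\sqrt{(\ln n)/n}$. Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^2$, and let $\mathbb D$ be the closed unit disc. For $L\ge4$ define
$$S:=\mathbb R^n\times L\mathbb D,\qquad f(z):=1+\tau-\tfrac12\min(|z|,1),\qquad\phi(x):=\frac{|x'|^2}{2f(x''/L)} .$$
Since $f$ is positive and concave on $\mathbb D$, the function $\phi$ is convex on $S$. Also $|x'|^2/4\le\phi\le|x'|^2$. This gives the growth condition in (A2), and it gives (A3) with $(p,c)=(2,1/3)$, as claimed in Remark 3.2. We let $L\to\infty$ with $n$ fixed.

*Step 1: The Lagrangian maximizers.* For $\mu>0$ and a prior $\pi$ with $\mathbb E_\pi[\phi]<\infty$, let $q$ be the density of $(Y',Y''/L)$, and put
$$\Phi_\mu(\pi):=h(q)-\tfrac n2\ln(2\pi e)-\mu\,\mathbb E_\pi[\phi].$$
This differs from $I(\pi)-\mu\,\mathbb E_\pi[\phi]$ by a constant that depends only on $L$. Define
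$$F:=\max(1,f/\mu),\qquad\Lambda:=\tfrac n2(\ln F-1+1/F),\qquad\Psi(\mu):=\ln\int_{\mathbb D}e^\Lambda .$$
Let $m:=e^{\Lambda-\Psi(\mu)}\mathbf 1_{\mathbb D}$, and let $\varphi_F$ be the $N(0,FI_n)$ density. We claim that maximizers of $\Phi_\mu$ exist, that $\max\Phi_\mu\to\Psi(\mu)$, and that their output densities satisfy
$$q(y,z)\longrightarrow m(z)\,\varphi_{F(z)}(y)\quad\text{in }L^1 .\tag{E.1}$$

For a lower bound on the maximum, take $X''=L\zeta$ with $\zeta\sim m$, and $X'\sim N(0,(F(\zeta)-1)I_n)$ given $\zeta$. Adding independent noise does not decrease entropy, so $h(q)\ge h(Y',\zeta)$. Also $\mu\,\mathbb E[\phi]=\frac n2\mathbb E_m[1-1/F]$. For this prior, therefore,
$$\Phi_\mu\ge h(m)+\mathbb E_m[\Lambda]=\Psi(\mu).$$

For an upper bound, use the probability density
$$\tilde q(y,z):=\exp\{\Lambda(z)-\sqrt L\,{\rm dist}(z,\mathbb D)-\Psi_L\}\,\varphi_{F(z)}(y),$$
where $\Psi_L$ is the normalizing constant. By dominated convergence, $\Psi_L\to\Psi(\mu)$, and $\tilde q$ converges in $L^1$ to the limit in (E.1).

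Given $X=x$, put $\zeta=x''/L$ and $z=\zeta+Z''/L$. Direct calculation gives
$$\mathbb E[-\ln\tilde q(Y',z)]=\Psi_L+\tfrac n2\ln(2\pi e)+\sqrt L\,\mathbb E\,{\rm dist}(z,\mathbb D)+\tfrac12|x'|^2\,\mathbb E\frac1{F(z)} .$$
We have $\mathbb E|Z''|\le2$ and
$$\frac1{F(z)}\le\frac\mu{f(z)}\le\frac\mu{f(\zeta)}\Big(1+\frac{|Z''|}L\Big).$$
Hence, for every $\pi$,
$$\Phi_\mu(\pi)\le\Psi_L+\frac2{\sqrt L}+\frac{2\mu}L\,\mathbb E_\pi[\phi]-D(q\|\tilde q).\tag{E.2}$$

Applying (E.2) with $\mu/2$ in place of $\mu$ shows that $\Phi_\mu(\pi)\le K-\frac\mu4\mathbb E_\pi[\phi]$, with $K$ independent of $L$ and $\pi$. Maximizers therefore exist by Proposition A.4, and their values of $\mathbb E_\pi[\phi]$ are bounded uniformly in $L$. Now (E.2) and the lower bound show that $\max\Phi_\mu\to\Psi(\mu)$, and that $D(q\|\tilde q)\to0$ for maximizers. Pinsker's inequality gives (E.1).

*Step 2: The moment class.* Let $u_L$ be the value of $\mathbb E[\phi]$ under a maximizer of $\Phi_1$, and let $\Omega:=\{\pi:\mathbb E_\pi[\phi]\le u_L\}$. That maximizer is a maxinfo prior, and $\lambda=1$ is a multiplier. The corresponding $t$-maxinfo priors are the maximizers of $\Phi_t$.

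The convex functions $\mu\mapsto\max\Phi_\mu$ have subgradient $-u_L$ at $\mu=1$, and they converge to the differentiable function $\Psi$. Therefore, with $F$ and $m$ taken at $\mu=1$,
$$u_L\to-\Psi'(1)=\tfrac n2\,\mathbb E_m[1-1/F]>0 .$$
The integrand vanishes for $|z|\ge2\tau$ and is at most $\tau$ elsewhere. Also $0\le\Lambda\le n\tau^2/4$. The limit is thus at most
$$\tfrac12n\tau\cdot e^{n\tau^2/4}\cdot(2\tau)^2=2n^{-1/4}(\ln n)^{3/2}.$$
So there is a universal $n_0$ such that $0<u_L\le1$ whenever $n\ge n_0$ and $L$ is large. In particular the constraint is strictly feasible.

The estimator $(0,Y'')$ shows that $R\le2+4u_L\le6$. The class contains all priors on $\{0\}\times L\mathbb D$, and the minimax risk over this disc tends to $2$. Hence $1\le R\le6$ for large $L$.

*Step 3: The posterior near the center of the disc.* Let $1\le t\le1+\tau/4$ and take $\mu=t$. For $|z|\le\tau$,
$$\omega(z):=1-\frac1{F(z)}\ge1-\frac{1+\tau/4}{1+\tau/2}\ge\frac\tau6 .$$
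Take any sequence $L\to\infty$ and any corresponding $t$-maxinfo priors. Along a subsequence, (E.1) holds almost everywhere.

For fixed $z$, the function $H(y):=e^{|y|^2/2}q(y,z)$ is a Laplace transform, so it is convex. For almost every $z\in\mathbb D$ it therefore converges at every $y$, to a positive multiple of $e^{\omega(z)|y|^2/2}$. The posterior moment generating function of $X'$ given $(y,z)$ is $\vartheta\mapsto H(y+\vartheta)/H(y)$. It converges everywhere to that of $N(\omega y,\omega I_n)$, so the posterior moments converge as well.

Let the true prior have $X'=0$ and $X''/L$ uniform on $\tau\mathbb D$. It belongs to $\Omega$. Under it, the density of $(Y',Y''/L)$ converges almost everywhere to the product of $\varphi_1$ and the uniform density on $\tau\mathbb D$. Fatou's lemma, applied to the error in the first $n$ coordinates, gives
$$\liminf_{L\to\infty}R_{\rm mean}(\pi_t)\ge\frac{n\tau^2}{36}=\frac{\ln n}{36},\qquad\liminf_{L\to\infty}R_{\rm draw}(\pi_t)\ge\frac{n\tau}6=\frac{\sqrt{n\ln n}}6 .$$
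The sequence of priors was arbitrary, so these bounds hold uniformly over the $t$-maxinfo priors. Taking $t=1$ and $n=d-2$ proves the last assertion of Theorem 3.4.

*Step 4: Choice of $n$.* Given $d$ and $t$, take the largest $n$ with $n_0\le n\le d-2$ and $\tau_n\ge4(t-1)$. Embed the example in $\mathbb R^d$ by setting the remaining signal coordinates to zero. Then $\Xi(d,t)\ge k\sqrt{n\ln n}$.

If $n=d-2$, this is the required bound. Otherwise $\tau_{n+1}<4(t-1)$, so $n+1>1/(16(t-1)^2)$, and
$$\sqrt{(n+1)\ln(n+1)}=\frac{\ln(n+1)}{\tau_{n+1}}\ge\frac k{t-1}\ln\frac e{t-1}.$$
If no such $n$ exists, the right side of (3.2) is bounded by a universal constant, and the trivial bound $\Xi(d,t)\ge1$ suffices. ∎
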